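\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}

\begin{document}
\title{A Short Proof for Sparse Matrix Multiplication in the Supported MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Matrix Multiplication in the Supported MPC Model}
\institute{}
\maketitle

\begin{abstract}
Joshi, Deshmukh, Chhabra and Gupta gave an $O(d^{0.9})$ round bound for $d$-sparse matrix multiplication in the MPC model. We give a short, self-contained proof of their theorem, which also lowers the exponent. Our algorithms are deterministic and work over semirings.
\begin{enumerate}
\item Suppose two $n\times n$ matrices have at most $d$ nonzero entries per row and column, and at most $d$ entries per row and column of their product are requested. If the sparsity patterns are known in advance (the supported setting, which the earlier algorithm also needs), then $n$ processors with $\Theta(d)$ memory each compute these entries in $O(d^{2/3})$ rounds.
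\item The routing lemma used in this proof also gives their three upper bounds for dense rectangular matrices.
\end{enumerate}
The proof adapts to bounded memory the removal of dense rectangles that Gupta, Suomela and Vahidi used in the low-bandwidth model.
\end{abstract}

\section{Introduction}

Two matrices $A$ and $B$ are spread over a network of processors, and we want to compute $C=A\times B$ in few rounds of communication. This problem has been studied in MapReduce~\cite{PPRSU}, in the congested clique~\cite{CKKLPS} and in the low-bandwidth model~\cite{GHKSS,GKSSV,GSV}. In the last of these, a processor sends and receives one word per round but has unbounded memory. There, for $d$-sparse matrices over semirings with known patterns, the round complexity has gone from the trivial $O(d^2)$ to $O(d^{1.927})$~\cite{GHKSS}, then $O(d^{1.867})$~\cite{GKSSV}, and recently $O(d^{3/2})$~\cite{GSV}. Joshi et al.~\cite{JDCG} considered the Massively Parallel Computation (MPC) model, in which memory is bounded. Their main theorem states that the $d$-sparse problem can be solved in $O(d^{0.9})$ rounds by $n$ processors with $\Theta(d)$ memory each. In this paper we prove that theorem from three short lemmas, with exponent $2/3$ in place of $0.9$. We first describe the model and the setting.

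\subsection{MPC Model}

In the MPC model~\cite{KSV} there are $P$ processors, each with $\Theta(M)$ words of memory. In one round, every processor computes locally and then exchanges messages with any other processors, sending and receiving $O(M)$ words in total. Only the rounds are counted. Matrix entries come from a semiring, and an index, an entry or a partial sum fits in one word.

\subsection{Setup}
\label{subsec:setup}

Every input entry has an \emph{owner}, the processor that holds it at the start. Every requested entry of $C$ also has an owner, which must hold it at the end. Owners are fixed in advance, and each processor owns $O(M)$ entries. Throughout, $1\le d\le n$. We consider the three cases of~\cite{JDCG}.
\begin{enumerate}[(i)]
\item $(d,n,d)$: $A$ is $d\times n$, $B$ is $n\times d$, and all of $C$ is requested.
\item $(n,d,n)$: $A$ is $n\times d$, $B$ is $d\times n$, and all of $C$ is requested.
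\item $d$-sparse: the three matrices are $n\times n$, and each has a \emph{pattern}, a set of positions with at most $d$ in any row or column. The matrices $A$ and $B$ are zero outside their patterns, and the pattern of $C$ is the set of requested positions. Only positions in the patterns count as entries. Processor $i$ owns row $i$ of each matrix.
\end{enumerate}

In case (iii) we work in the \emph{supported} setting. The three patterns are known in advance and only the values arrive at run time. A schedule that depends only on the patterns is part of the processors' programs and is not charged to their memory.

This is also the setting of the proof in~\cite{JDCG}. That paper mentions advance knowledge only for the output positions. However, its algorithm executes the decomposition of~\cite{GHKSS}, which is precomputed from all three patterns, and it charges nothing for finding or storing this decomposition. We make no claim about unknown patterns.

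\subsection{Our Results}

\paragraph{$d$-sparse case:} In the supported setting, $n$ processors with $\Theta(d)$ memory need at most $8\ceil{d^{1/3}}^2$ rounds, for all $d\le n$ (Theorem~\ref{thm:sparse}). This implies the $O(d^{0.9})$ bound. The whole proof consists of Lemmas~\ref{lem:group}, \ref{lem:run} and~\ref{lem:split}, and it uses no outside result.

\paragraph{Rectangular cases:} For completeness, we also derive the other upper bounds of~\cite{JDCG}. The $(d,n,d)$ case takes $O(\sqrt d+\log_d n)$ rounds with $n$ processors of memory $\Theta(d)$, where $d\ge2$, and $O(\ceil{d/\sqrt n})$ rounds with $d$ processors of memory $\Theta(n)$. The $(n,d,n)$ case takes $O(\ceil{d/\sqrt n})$ rounds with $n$ processors of memory $\Theta(n)$. The sparse case does not depend on these bounds, so Section~\ref{sec:rect} can be skipped.

\subsection{High-level Idea of Our Technique}

We divide the products $a_{ij}b_{jk}$ into \emph{jobs}, each of whose inputs and outputs fit on one processor, and show that any $n$ jobs can be executed in four rounds. It then remains to count jobs. Let $s\approx d^{2/3}$. If $d$ requested positions lie in $s$ rows and $s$ columns, then $s$ jobs compute them completely, and we can remove at most $n$ such sets. The products with a fixed $j$ contribute to a $d\times d$ rectangle of $C$, which splits into $s$ cells of size $s\times s$. After the removals, each cell has fewer than $d$ positions left and is a single job. This makes $2ns$ jobs in all.

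The proof in~\cite{JDCG} rests on a chain of lemmas from~\cite{GHKSS}, which find one cluster rich in triangles, then many disjoint clusters, and then many layers of clusters. It applies this chain along a sequence of thresholds, runs dense multiplication in each layer, and finishes by brute force. We need neither the chain nor the thresholds nor a dense subroutine.

The closest earlier work is that of Gupta, Suomela and Vahidi~\cite{GSV}. Three ideas that we use are theirs: removing dense rectangles of requested positions, dividing the work for a rectangle according to $j$, and bounding the leftover products one $j$ at a time. Their algorithm does not fit in $\Theta(d)$ memory, since a processor in it forms $d^{3/2}$ partial sums from up to $\Theta(d^{3/2})$ inputs. It also has separate procedures for the removed and the leftover positions, with teams of helpers for the former and a weighted reassignment of outputs for the latter. What we add is the division into cells, which turns both kinds of work into jobs of size $O(d)$. One procedure then executes everything, and the teams and the reassignment disappear. The same argument recovers their theorem (Remark~\ref{rem:low}).

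Routing through intermediate processors chosen from a sorted list of requests appears in~\cite[Lemma~3.1]{GKSSV}, and a greedy variant appears in~\cite{GSV}. Cutting a computation into pieces that fit in memory goes back to Hong and Kung~\cite{HK}.

\section{Computing Terms in Parallel}

A \emph{term} is a product $a_{ij}b_{jk}$ of two input entries for which $c_{ik}$ is requested. We identify it with the triple $(i,j,k)$. It has \emph{position} $(i,k)$ and \emph{middle index} $j$, and it \emph{involves} the three entries $a_{ij}$, $b_{jk}$ and $c_{ik}$. Each requested entry is the sum of the terms at its position. A \emph{job} is a set of terms that together involve at most $5M$ entries. Jobs, and the parts of any division below, may be empty.

\begin{lemma}
\label{lem:group}
Let $q$ and $L$ be positive integers. Suppose there are at most $qL$ items, each with a key, and no key occurs more than $L$ times. Then the items can be divided into $q$ groups of size at most $2L$ so that items with equal keys are in the same group.
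\end{lemma}

\begin{proof}
Sort the items by key and cut the list into $q$ consecutive blocks of at most $L$ items. Move every item to the first block in which its key occurs. A block gains items only of its last key, so it gains at most $L$. \qed
\end{proof}

\begin{lemma}
\label{lem:run}
Suppose every entry is involved in at most $M$ terms, and a partition of the terms into $N$ jobs is fixed in advance. Then $P$ processors with $\Theta(M)$ memory can compute the requested entries in $4\ceil{N/P}$ rounds.
\end{lemma}

\begin{proof}
The owner of each requested entry keeps a running total for it, initially zero. It suffices to add the terms of any $P$ jobs to these totals in four rounds.

Give one job to each processor, and list the pairs $(e,p)$ such that entry $e$ is involved in the job of processor $p$. There are at most $5MP$ pairs. Since the jobs are disjoint, each $e$ occurs in at most $M$ of them. Lemma~\ref{lem:group}, with key $e$, $q=P$ and $L=5M$, divides the pairs into $P$ groups of size at most $10M$. Give one group to each processor, and call that processor the \emph{relay} of the entries in its group. The four rounds, which concern only the listed entries, are as follows.
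\begin{enumerate}
\item The owner of each input entry sends its value to its relay.
\item For each pair $(e,p)$ with $e$ an input entry, the relay sends the value to $p$.
\item For each pair $(c_{ik},p)$, processor $p$ adds up, one at a time, the terms of its job at position $(i,k)$. It sends the sum to the relay of $c_{ik}$.
\item The relay of $c_{ik}$ adds these sums and sends the result to the owner, which adds it to the running total.
\end{enumerate}
In each round, a processor handles at most one value for each entry it owns, each pair in its group and each entry of its job. So it sends, receives and stores $O(M)$ words. Afterwards it keeps only the inputs and totals that it owns. \qed
\end{proof}

\section{Rectangular Matrix Multiplication}
\label{sec:rect}

For dense matrices we use the usual division into blocks, as does~\cite{JDCG}. Cut the ranges of $i$, $j$ and $k$ into intervals of length at most $x$, $y$ and $x$ respectively. One interval from each range determines a set of terms, which we call an \emph{$(x,y)$-block}. It involves at most $2xy+x^2$ entries.

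\subsection{$(d,n,d)$ Matrix Multiplication}

\subsubsection{$n$ Processors with $\Theta(d)$ Memory:}
Let $t=\floor{n/d}$, and cut the range of $j$ into $t$ intervals of length at most $2d$. This writes $C$ as a sum of $t$ smaller products. Give each of them $d$ processors of its own, and in one round spread its inputs evenly over them. The terms of one product form $O(d^{3/2})$ blocks with $x=y=\floor{\sqrt d}$, each involving at most $3d$ entries. By Lemma~\ref{lem:run} with $P=d$ and $M=2d$, all $t$ products are computed in parallel in $O(\sqrt d)$ rounds, one row per processor.

Now each entry of $C$ has $t$ summands, and there are $td^2\le nd$ summands in all. Divide the summands of each entry into $\ceil{t/d}$ bundles of size at most $d$. Lemma~\ref{lem:group}, with bundles as keys, $q=n$ and $L=d$, assigns whole bundles to processors so that each gets at most $2d$ summands. In one round we send the bundles there and add each one up, which replaces $t$ by $\ceil{t/d}$. After at most $\ceil{\log_d n}$ such rounds each entry has one summand, which is sent to its owner.

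\begin{theorem}
For $2\le d\le n$, the $(d,n,d)$ case can be solved in $O(\sqrt d+\log_d n)$ rounds by $n$ processors with $\Theta(d)$ memory each.
\end{theorem}

\subsubsection{$d$ Processors with $\Theta(n)$ Memory:}
Take $x=\min(d,\floor{\sqrt n})$ and $y=\ceil{n/x}$. A block involves at most $2(n+x)+x^2\le5n$ entries, and there are at most $\ceil{d/x}^2x\le4d^2/x$ blocks. Every entry is involved in at most $n$ terms. Lemma~\ref{lem:run} with $P=d$ and $M=n$ gives $O(d/x)$ rounds.

\begin{theorem}
For $d\le n$, the $(d,n,d)$ case can be solved in $O(\ceil{d/\sqrt n})$ rounds by $d$ processors with $\Theta(n)$ memory each.
\end{theorem}

\subsection{$(n,d,n)$ Matrix Multiplication}

Take $x=y=\floor{\sqrt n}$. There are $O(n\ceil{d/\sqrt n})$ blocks, each involving at most $3n$ entries. Every entry is involved in at most $n$ terms, so Lemma~\ref{lem:run} applies with $P=M=n$.

\begin{theorem}
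For $d\le n$, the $(n,d,n)$ case can be solved in $O(\ceil{d/\sqrt n})$ rounds by $n$ processors with $\Theta(n)$ memory each.
\end{theorem}

\section{Sparse Matrix Multiplication}

We now turn to the $d$-sparse case. Here $P=n$ and $M=d$, so a job may involve $5d$ entries.

\paragraph{A trivial algorithm:} There are at most $nd^2$ terms, and any $d$ of them form a job. This gives $nd$ jobs and $O(d)$ rounds. To do better, we only have to find a partition into fewer jobs.

\subsection{Bound for the Number of Jobs}

Let $g=\ceil{d^{1/3}}$ and $s=g^2$, so that $gs\ge d$.

\begin{lemma}
\label{lem:split}
The terms of a $d$-sparse instance can be partitioned into at most $2ns$ jobs, in a way that depends only on the three patterns.
\end{lemma}

\begin{proof}
For each $j$, let $I_j$ be the set of rows in which column $j$ of $A$ has an entry, and let $K_j$ be the set of columns in which row $j$ of $B$ has an entry. The terms with middle index $j$ have distinct positions, all in $I_j\times K_j$. Both sets have size at most $d\le gs$, so we can cut each into $g$ parts of size at most $s$. This cuts $I_j\times K_j$ into $g^2=s$ \emph{cells}, each with at most $s$ rows and $s$ columns.

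A \emph{tile} is a set of exactly $d$ requested positions that lie in one cell, for any $j$. Choose a maximal family of pairwise disjoint tiles. At most $nd$ positions are requested, so the family has at most $n$ tiles. Call a requested position \emph{free} if it lies in none of them.

\smallskip\noindent\emph{Terms at free positions.} By maximality, every cell contains fewer than $d$ free positions. For each $j$ and each cell of $I_j\times K_j$, take the terms with middle index $j$ at the free positions of that cell. There are fewer than $d$ of them, so they involve fewer than $3d$ entries and form a job. These $ns$ jobs partition the terms at free positions.

\smallskip\noindent\emph{Terms at the positions of a chosen tile.} Their factors come from at most $s$ rows of $A$ and $s$ columns of $B$, which hold at most $2sd$ entries. Give each such entry $a_{ij}$ or $b_{jk}$ the key $j$. This key occurs at most $|I_j|+|K_j|\le2d$ times. Lemma~\ref{lem:group}, with $q=s$ and $L=2d$, divides these entries into $s$ groups of size at most $4d$. The two factors of a term have the same key, so they lie in the same group. The terms of the tile with factors in a given group involve at most $4d$ input entries and $d$ entries of $C$, and hence form a job. So each tile gives $s$ jobs, and all the tiles together give at most $ns$. \qed
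\end{proof}

\paragraph{Final computation of terms:} The entry $a_{ij}$ is involved in at most $|K_j|\le d$ terms, and $b_{jk}$ in at most $|I_j|\le d$ terms. The entry $c_{ik}$ is involved in at most $d$ terms, because row $i$ of $A$ has at most $d$ entries. Hence Lemma~\ref{lem:run} applies to the jobs of Lemma~\ref{lem:split} and executes them in at most $4\cdot2s$ rounds. This proves the main theorem.

\begin{theorem}
\label{thm:sparse}
Let $A$ and $B$ be $d$-sparse $n\times n$ matrices over a semiring, and let at most $d$ entries in each row and column of $A\times B$ be requested. In the supported MPC model, $n$ processors with $\Theta(d)$ memory each can compute these entries deterministically in at most $8\ceil{d^{1/3}}^2=O(d^{2/3})$ rounds. In particular, $O(d^{0.9})$ rounds suffice.
\end{theorem}

\begin{remark}
\label{rem:low}
The same proof gives the $O(d^{3/2})$ bound of~\cite{GSV} in the supported low-bandwidth model. Take $M=\ceil{d^{3/2}}$, let each $I_j\times K_j$ be a single cell, and let a tile have $M$ positions. The free positions give $n$ jobs. There are at most $n/\sqrt d$ tiles, and the factors for one tile come from at most $2d^2$ entries. Lemma~\ref{lem:group} with $L=2M$ thus gives $\ceil{\sqrt d}$ jobs per tile. So there are at most $3n$ jobs, and Lemma~\ref{lem:run} executes them in $12$ rounds with $O(M)$ words per processor. By K\H{o}nig's theorem, a bipartite multigraph of maximum degree $\Delta$ is a union of $\Delta$ matchings. Each of the $12$ rounds therefore takes $O(M)$ rounds of one-word messages.
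\end{remark}

\end{document}
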